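# Higher-order tests of fixed effects in mixed linear models with singular random-effects covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small-sample corrections to tests of fixed effects are derived at regular covariance parameters, yet singular fits are common in small samples. We develop the higher-order theory at boundary and unidentified points. The model is Gaussian, its covariance matrices span a linear space of fixed dimension and lie within bounded factors of one another, and the information on each covariance direction is spread over about $N$ units. At a singular point the likelihood ratio test has an explicit size error term of order $N^{-1/2}$, with or without Bartlett correction. For an unstructured random-effects covariance matrix, unless an orthogonality condition holds, the parametric bootstrap and other regular calibrations based on the fit cannot remove it. Fitting the linear span of the covariance model and then applying a Bartlett correction gives error $O(N^{-2})$, uniformly over designs and parameters. We also bound the order $N^{-1}$ power of all level-$\alpha$ tests. When the tangent cone has nonempty interior, the proposed test is locally minimax. For nonlinear structures, a test that avoids losing order $\sqrt N$ units near a singular point must pay the degrees of freedom of the whole linear span of the tangent cone.

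*Keywords:* Bartlett correction, Boundary, Deficiency, Fixed effects, Mixed linear models, Singular fit.

## 1. Introduction

Mixed linear models are often fitted to data from a few experimental units, and the likelihood ratio test for fixed effects is then unreliable. Zucker et al. (2000) derived its Bartlett correction for a scalar parameter. Melo et al. (2009) treated vector parameters and nonlinear covariance structures. At a regular point such corrections reduce the size error from $O(N^{-1})$ to $O(N^{-2})$ (Lawley, 1956; Barndorff-Nielsen and Hall, 1988). Related approximations are due to Kackar and Harville (1984), Rothenberg (1984) and Kenward and Roger (1997).

All of these derivations need an interior, identified covariance parameter. In small samples, however, the fitted covariance matrix of the random effects is frequently singular. With a nonlinear structure, such as an autoregressive or reduced-rank matrix, a zero variance also leaves other parameters unidentified. What to do about such terms has been debated from the work on pooling mean squares (Bozivich et al., 1956) to the discussion of maximal random-effects models (Barr et al., 2013; Matuschek et al., 2017).

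First-order theory for irregular points is well developed; see Chernoff (1954), Self and Liang (1987), Andrews (2000), Drton (2009) and Ketz (2018). Ekvall and Bottai (2026) and Shedden and Ekvall (2026) obtain inference on covariance parameters of mixed models near the boundary. For fixed effects this theory detects no difficulty, because they are orthogonal to the covariance parameters. The difficulty appears at the next order, where the corrections operate.

Our goal is to find what accuracy and what power can be achieved there. Under conditions (C1) and (C2) below, we obtain three results.

1. We compute an $N^{-1/2}$ term in the size of the usual tests, and show when regular recalibration at the fitted value cannot remove it.
2. We prove a uniform $O(N^{-2})$ bound for a Bartlett-corrected test based on the linear span of the covariance model. No smoothness or identifiability of the original parametrization is needed.
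3. We bound the power of *every* level-$\alpha$ test by the risks in two Gaussian estimation problems. One concerns the weights given to the observations, where the constraints may be used freely. The other concerns the standard error, where any bias costs order $\sqrt N$ units.

Allowing negative variance components is an old idea (Nelder, 1954), and simulations support it (Stroup and Littell, 2002). Shedden and Ekvall (2026) also use an extended parameter set. What we add is its uniform higher-order validity, its form for nonlinear structures, and the sense in which it is necessary and optimal.

Section 2 describes the model, Section 3 states the results and Section 4 gives examples. Section 5 contains closing remarks. The proofs are in four appendices.

## 2. Mixed linear models

Let $y_i=X_i\beta+Z_ib_i+\epsilon_i$, $i=1,\dots,N$, with independent $b_i\sim\mathcal N_q(0,G)$ and $\epsilon_i\sim\mathcal N_{\tau_i}(0,\sigma^2I)$. After stacking, this is a case of
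$$Y\sim\mathcal N_T(X\beta,\Sigma),\qquad \Sigma\in\mathcal M, \tag{1}$$
where $X$ has full column rank $n$ and $\mathcal M$ is any compact set of positive definite matrices. We test $\mathcal H_0:\psi=0$, where $\psi$ consists of the first $p$ elements of $\beta$. The $\chi^2_p$ density is $f$, and its upper $\alpha$ quantile is $x$, with $0<\alpha<1$.

Let $\mathcal L$ be the linear span of $\mathcal M$, of dimension $m$. In the mixed model $m\le q(q+1)/2+1$, however $G$ is parametrized. Fix a *base point* $\Sigma\in\mathcal M$. Choose a basis $A_1,\dots,A_m$ of $\Sigma^{-1/2}\mathcal L\Sigma^{-1/2}$ with $\frac12\operatorname{tr}(A_jA_k)=\delta_{jk}$, and put
$$A=A(\theta)=\sum_j\theta_jA_j,\qquad \Sigma_\theta=\Sigma^{1/2}\{I+A(\theta)\}\Sigma^{1/2}.$$
Let $\mathcal D$ be a compact set with $\mathcal M\subset\mathcal D\subset\mathcal L$. We assume that, for a constant $\kappa>1$ and every base point:

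- **(C1)** $\|A(\theta)\|\le\kappa N^{-1/2}|\theta|$ for all $\theta$, where $\|\cdot\|$ is the operator norm.
- **(C2)** Every $\Sigma'\in\mathcal D$ satisfies $\Sigma/\kappa\preceq\Sigma'\preceq\kappa\Sigma$, and $\Sigma_\theta\in\mathcal D$ whenever $\|A(\theta)\|\le1/\kappa$.

In the mixed model, suppose that $\tau_i$, $Z_i$, $G$ and $\sigma^{\pm2}$ are bounded, and that a fixed fraction of the units have $\tau_i>q$ and $Z_i^\top Z_i$ uniformly positive definite. Then both conditions hold, singular $G$ included, with $\mathcal D$ the set of matrices in $\mathcal L$ whose eigenvalues lie in a suitable interval. We call this the *standard design*.

Condition (C1) is of the type used by Ekvall and Bottai (2026), and it does not require independent units. It holds in the balanced two-way crossed model with $N$ the smaller number of levels.

**Canonical form.** Write $\Sigma^{-1/2}Y=(z_0,z,r)$ in an orthonormal basis whose first $n-p$ vectors span the whitened nuisance columns and whose first $n$ vectors span all the whitened columns. The three blocks, indexed by $0,1,2$, are independent. Also $r\sim\mathcal N(0,I)$ and $z\sim\mathcal N_p(\delta,I)$, where $\delta$ is an invertible linear function of $\psi$. Up to a constant, the log-likelihood maximized over $\beta$ is
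$$\ell(\theta)=-\tfrac12\log|I+A|-\tfrac12r^\top(I+A_{22})^{-1}r .$$
Under $\mathcal H_0$ it is $\ell(\theta)-\frac12R_\theta$, where
$$R_\theta=(z-\mu)^\top V^{-1}(z-\mu),\qquad \mu=A_{12}(I+A_{22})^{-1}r,\qquad V=I+A_{11}-A_{12}(I+A_{22})^{-1}A_{21}.$$
Thus $R_\theta$ is the Wald statistic computed with $\Sigma_\theta$. We write $R=R_0=|z|^2$. The likelihood ratio statistics obtained by maximizing over $\mathcal M$ and over $\mathcal D$ are $LR_{\mathcal M}$ and $LR_{\mathcal D}$.

**Local limits.** For limit statements we take a sequence of models and base points with $N\to\infty$ and $n,p,m,\kappa$ fixed, such that:

- **(C3)** The sets $\mathcal C_N=\{h:\Sigma_h\in\mathcal M\}$ converge to a closed set $\mathcal C$ in the Painlevé–Kuratowski sense, and
$$\sqrt NA_{j,11}\to a_j,\qquad NA_{j,12}A_{k,21}\to S_{jk},\qquad \sqrt N(\operatorname{tr}A_{j,00}+\operatorname{tr}A_{j,11})\to\nu_j .$$

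Every sequence has a subsequence satisfying (C3), so this is not a regularity assumption. A *local sequence* is a convergent sequence $h_N\to h$ with $h_N\in\mathcal C_N$.

In the standard design, take a fixed base point at which only the constraint on the structure of $G$ is active. If $G$ is unstructured, then $\mathcal C$ is a linear image of $\{(H,s):H\succeq0\text{ on }\ker G\}$, a convex cone with nonempty interior. If $G$ ranges locally over any closed cone and the base point has $G=0$, then $\mathcal C$ is a cone spanning $\mathbb R^m$.

The vector $W_N$ with elements $\frac12(r^\top A_{j,22}r-\operatorname{tr}A_{j,22})$ converges under $\Sigma_{h_N}$ to $W\sim\mathcal N_m(h,I)$. Expectation in this limit is denoted by $E_h$. Let $\Pi W$ be the nearest point of $\mathcal C$ to $W$, which is unique almost everywhere. With $a(h)=\sum h_ja_j$ and $S(h)=\sum h_jh_kS_{jk}$, define
$$t_j=\frac{\operatorname{tr}a_j}{p},\qquad Q(h)=\frac{\operatorname{tr}S(h)}p+\frac{x\operatorname{tr}[\{a(h)-(t^\top h)I\}^2]}{2p(p+2)} .$$
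The vector $t$ measures how the scale of the covariance matrix of $\widehat\psi$ depends on $\Sigma$. The quadratic form $Q$ measures the cost of wrong weights and of a wrong shape for that matrix.

**Deficiency.** Fix $d>0$. For a test $\phi$, let $\alpha(\phi,\Sigma)$ be its rejection probability at $\beta=0$. Let $\mathcal P(\phi,\Sigma)$ be its power averaged over the sphere $|\delta|=d$, with $Ez_0=0$. If $\Sigma$ were known, the best level-$\alpha$ test would have power $\mathcal P^*=\Pr\{\chi^2_p(d^2)>x\}$. Put $\dot{\mathcal P}=\partial\mathcal P^*/\partial\log d^2$ and
$$\Delta(\phi,\Sigma)=N\{\mathcal P^*-\mathcal P(\phi,\Sigma)\}/\dot{\mathcal P}.$$
In the sense of Hodges and Lehmann (1970), this is the number of units lost by not knowing $\Sigma$. Finally, let $\Lambda$ be the ratio of the $\chi^2_p(d^2)$ density to $f$, and let $c_d=xf(x)\Lambda(x)/\dot{\mathcal P}>0$.

## 3. Improved likelihood ratio tests

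### 3.1 Corrections based on the constrained fit

Consider critical values $x(1+N^{-1/2}\gamma_N)$, where $\gamma_N=\gamma_N(z,r)$ is uniformly bounded. We call this a *regular calibration* if $\gamma_N-\gamma(\Pi W_N)\to0$ in probability, uniformly over bounded sets of $z$, for a bounded function $\gamma$ such that $\gamma\circ\Pi$ is continuous almost everywhere.

Bartlett factors $1+O(N^{-1})$ have $\gamma=0$, as do $F$ approximations with at least order $N$ denominator degrees of freedom. Appendix C shows that the parametric bootstrap is also a regular calibration.

**Theorem 1.** *Assume (C1)–(C3). Let $\phi_N$ use a regular calibration of $LR_{\mathcal M}$, or of the Wald statistic based on the maximum likelihood or REML fit in $\mathcal M$. Put*
$$B(h)=E_h\{t^\top(\Pi W-h)+\gamma(\Pi W)\}.$$
*Along every local sequence,*
$$\alpha(\phi_N,\Sigma_{h_N})=\alpha-\frac{xf(x)B(h)}{\sqrt N}+o(N^{-1/2}),\qquad \Delta(\phi_N,\Sigma_{h_N})=c_dB(h)\sqrt N+o(\sqrt N).$$
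*If $\mathcal C$ is a convex cone with nonempty interior and $t\notin\mathcal C\cap(-\mathcal C)$, then no choice of $\gamma$ makes $B$ vanish on $\mathcal C$.*

The exceptional case is that $t$ is orthogonal to every constrained direction. Outside it, the corrected test is less accurate near a singular unstructured $G$ than the uncorrected test is at a regular point.

### 3.2 Bartlett correction on the linear span

Define
$$C(\Sigma)=\sum_{j=1}^m\Big\{\operatorname{tr}(A_{j,12}A_{j,21})+\tfrac12\operatorname{tr}A_{j,00}\operatorname{tr}A_{j,11}+\tfrac14(\operatorname{tr}A_{j,11})^2+\tfrac12\operatorname{tr}(A_{j,11}^2)\Big\}. \tag{2}$$
Let $\widehat C$ be this expression computed at the maximum likelihood estimate in $\mathcal D$. The *span test* $\phi^*_N$ rejects when $LR_{\mathcal D}>x(1+\widehat C/p)$.

**Theorem 2.** *Under (C1) and (C2) there is a constant $K=K(n,m,\kappa,\alpha)$ such that, for all $\Sigma\in\mathcal M$ and all $\beta$ satisfying $\mathcal H_0$,*
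$$|\Pr(\phi^*_N\text{ rejects})-\alpha|\le KN^{-2}.$$
*If (C3) also holds, then along every local sequence*
$$\Delta(\phi^*_N,\Sigma_{h_N})\to\Delta^*=\tfrac x4|t|^2+\operatorname{tr}Q .$$

For $\Sigma=\sigma^2I$, formula (2) gives the classical value $p(n-p/2+1)/T$. The expression printed in the arXiv version of Melo et al. (2009) gives $p(n-p+3/2)/T$, which agrees with it only for $p=1$. In their notation, replacing $P/4$ by $P/2-\tau\tau^\top/4$ in the formula for linear structures gives (2).

### 3.3 A power bound for all tests

We say that tests $\phi_N$ have *local level* $\alpha$ if $\alpha(\phi_N,\Sigma_h)\le\alpha+o(N^{-1})$ uniformly over bounded $h\in\mathcal C_N$. This includes every test that is valid in finite samples. The tests may be randomized, need not be invariant, and may be designed for the base point.

**Theorem 3.** *Assume (C1)–(C3). Let $\phi_N$ have local level $\alpha$, with $\Delta(\phi_N,\Sigma)$ bounded above at the base point. There are a subsequence and functions $v:\mathbb R^m\to\mathbb R$ and $\hat h:\mathbb R^m\to\mathbb R^m$, with $E_0v=0$ and $E_0v^2<\infty$, such that for every local sequence*
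$$\liminf N^{-1/2}\Delta(\phi_N,\Sigma_{h_N})\ge c_d\{E_hv(W)-t^\top h\}\ge0, \tag{3}$$
$$\liminf\Delta(\phi_N,\Sigma_{h_N})\ge\tfrac x4E_h\{v(W)-t^\top h\}^2+E_hQ\{\hat h(W)-h\}. \tag{4}$$

Every such test therefore contains a variance estimator $v$ and a weight estimator $\hat h$. By (3), $v$ must be unbiased on $\mathcal C$, or else the test loses order $\sqrt N$ units somewhere.

**Corollary.** *Assume (C1)–(C3), let $\mathcal C$ be a cone, and let $\phi_N$ have local level $\alpha$.*

*(a) If $\mathcal C$ has nonempty interior, then*
$$\lim_{b\to\infty}\ \liminf_{N\to\infty}\ \sup_{h\in\mathcal C_N,\,|h|\le b}\Delta(\phi_N,\Sigma_h)\ge\Delta^* .$$
*Hence the span test is locally minimax.*

*(b) Suppose that $\Delta(\phi_N,\Sigma_{h_N})\le o(\sqrt N)$ along every local sequence. Let $t_{\mathcal C}$ be the projection of $t$ on the linear span of $\mathcal C$. Then*
$$\liminf\Delta(\phi_N,\Sigma)\ge\tfrac x4|t_{\mathcal C}|^2 .$$

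An $F$ test with $k$ denominator degrees of freedom, $k$ of order $N$, has deficiency asymptotic to $xN/(2k)$. Part (b) thus limits the effective degrees of freedom to $2N/|t_{\mathcal C}|^2$. At a regular point this is Satterthwaite's value. At a singular point the span of $\mathcal C$ can have much higher dimension than the model.

The next result shows that the weight estimator in (4) can be chosen freely. Its construction uses the base point, and its purpose is to establish sharpness.

**Theorem 4.** *Assume (C1)–(C3), and let $\hat h$ be Lipschitz with an almost everywhere continuous derivative. There are tests $\phi_N$ such that, along every local sequence, $\alpha(\phi_N,\Sigma_{h_N})=\alpha+o(N^{-1})$ and*
$$\Delta(\phi_N,\Sigma_{h_N})\to\tfrac x4|t|^2+E_hQ\{\hat h(W)-h\}.$$

When $\mathcal C$ has nonempty interior, $t^\top W$ is the only unbiased $v$, so these tests attain (4). When $\mathcal C$ spans $\mathbb R^m$, the choice $\hat h=0$ attains the bound in part (b) of the Corollary. The span test also attains it if $Q=0$.

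## 4. Examples

**One active constraint.** In the standard design, let $G$ be unstructured with true rank $q-1$. An instance is a random intercept and slope model whose slope variance is zero. Then $\mathcal C=\{h:e^\top h\ge0\}$ for a unit vector $e$, and $E_0\Pi W=e/\sqrt{2\pi}$. The usual test, with or without Bartlett correction, has size
$$\alpha-\frac{xf(x)\,t^\top e}{\sqrt{2\pi N}}+o(N^{-1/2}).$$

Both signs occur. Take a random intercept, $\tau\ge2$ observations per unit and $G=0$. Let each column of $X$ be either constant or centred within units. The matrices $A_1,A_2$ are multiples of the between-unit and within-unit projections, and $e=(\sqrt{\tau-1},-1)^\top/\sqrt\tau$. Here $Q=0$, and we obtain the following.

| Tested columns | $t^\top$ | Leading size error of the usual test | $\Delta^*$ |
|---|---|---|---|
| Between units | $(\sqrt2,\,0)$ | $-xf(x)\sqrt{(\tau-1)/(\pi\tau N)}$ | $x/2$ |
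| Within units | $(0,\,\sqrt{2/(\tau-1)})$ | $+xf(x)/\sqrt{\pi\tau(\tau-1)N}$ | $x/\{2(\tau-1)\}$ |

For $p=1$, $\tau=2$ and $\alpha=0.05$, the errors are $\mp0.046/\sqrt N$. In the first row, retaining a superfluous random effect costs order $\sqrt N$ units under the nonnegativity constraint. Without the constraint, the limiting cost is below two units.

**A nonlinear structure.** Let $Z_i=I_q$ with $q\ge2$, let $G$ have rank at most one, and let $X_i$ consist of the first $p$ columns of $I_q$. At $G=0$ the cone spans all symmetric matrices, and $|t_{\mathcal C}|^2=2/p$.

Now let regular points $G=\lambda uu^\top$, $|u|=1$, tend to zero. The tangent space consists of the matrices $uw^\top+wu^\top+sI$. The projection of $X_iX_i^\top$ on it has squared Frobenius norm $2k-k^2+(p-k)^2/(q-1)$, where $k=|X_i^\top u|^2$. The limit of $|t_{\mathcal C}|^2$ is therefore at most $2/p^2+2/(q-1)$. For large $q$, the degrees of freedom available at the singular point are smaller, by a factor of nearly $p$ or more, than the regular formula suggests from any direction of approach.

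## 5. Concluding remarks

Near a singular covariance parameter, the constraint can affect a test of fixed effects more than the terms that small-sample corrections remove. Under (C1) and (C2), fitting the linear span restores the $O(N^{-2})$ accuracy of the Bartlett correction. For an unstructured $G$, no valid test has a smaller worst-case local deficiency.

The results assume normal errors and fixed $n$ and $m$. They do not cover serial correlation at irregular times, where the dimension of the span may grow. Optimality refers to power averaged over noncentrality spheres. For a nonlinear structure, we do not claim that the span test is minimax, and at regular points it may lose a bounded number of units more than a test that uses the structure.

## Appendix A. Preliminary results

Write $\varepsilon=N^{-1/2}$, take $\beta=0$, and assume $N$ large. The letters $c,K$ denote positive constants that do not depend on the design. A variable is $O_L(b)$ if each of its $L^l$ norms is at most $K_lb$. An event is *negligible* if it has probability $O(\varepsilon^5)$. For any $\eta>0$, an $O_L(1)$ variable is at most $\varepsilon^{-\eta}$ off a negligible event.

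In finite-$N$ formulas, $a_j,S_{jk},\nu_j,t_j$ denote the quantities before passage to the limit. Put $s=z/|z|$, so that $R,s,r$ are independent, and
$$U_{N,j}=A_{j,12}r/\varepsilon,\qquad g_j=z^\top a_jz+2z^\top U_{N,j}.$$
Let $\Theta=\{\theta:I/\kappa\preceq I+A(\theta)\preceq\kappa I\}$, a convex set.

**Lemma 1.** *There is a function $M=O_L(1)$ of $r$ such that, on $\Theta$,*
$$\ell(\theta)-\ell(0)\le M-c|\theta|^2,\qquad |R_\theta-R|\le\varepsilon M(1+|\theta|)^3(1+R).$$

*Proof.* Put $J=(I+A_{22})^{-1}-I$ and $H(\theta)=r^\top Jr-\operatorname{tr}J$. Then
$$\ell(\theta)-\ell(0)=-\tfrac12\{\log|I+A_{22}|+\operatorname{tr}J\}-\tfrac12H-\tfrac12\log\frac{|I+A|}{|I+A_{22}|}. \tag{A.1}$$
The last ratio is the determinant of an $n\times n$ Schur complement, so its logarithm is bounded. The expression in braces is at least $c\operatorname{tr}A_{22}^2\ge 2c|\theta|^2-K$.

For $k\ge1$, a $k$th derivative of $H$ is a centred Gaussian quadratic form whose matrix has Frobenius norm $O(\varepsilon^{k-1})$. A $k$th derivative of $\mu$ is Gaussian with standard deviation $O(\varepsilon^k)$. These bounds hold within distance one of $\Theta$. By the Sobolev inequality, the suprema over any unit ball centred in $\Theta$ are $O_L(\varepsilon^{k-1})$ and $O_L(\varepsilon^k)$. Summing high moments over a maximal 1-separated subset of $\Theta$ gives
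$$\sup_\Theta\frac{|\partial^kH|}{(1+|\theta|)^{1/2}}=O_L(\varepsilon^{k-1}),\qquad \sup_\Theta\frac{|\partial^k\mu|}{(1+|\theta|)^{1/2}}=O_L(\varepsilon^k). \tag{A.2}$$
Integrating from zero bounds $|H|$ and $|\mu|/\varepsilon$ by $O_L(1)(1+|\theta|)^{3/2}$. The first claim follows from Young's inequality. The second follows from $\|V^{-1}\|\le\kappa$ and $\|V^{-1}-I\|\le K\varepsilon|\theta|$. ∎

Let $\widehat\theta$ and $\widetilde\theta$ maximize $\ell$ and $\ell-\frac12R_\theta$ over a closed subset of $\Theta$ containing zero. Comparing with $\theta=0$, and then evaluating each criterion at the other maximizer, gives
$$\widehat\theta=O_L(1),\qquad |\widetilde\theta|^2\le K(M+R),\qquad R_{\widetilde\theta}\le LR\le R_{\widehat\theta}. \tag{A.3}$$

**Expansions.** Fix a sufficiently small $\eta>0$. By (A.1) and (A.2), off a negligible event and for $|\theta|\le\varepsilon^{-\eta}$, the following hold with error $O(\varepsilon^{9/2})$:
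$$\ell(\theta)-\ell(0)=\sum_{k=1}^6\{\varepsilon^{k-2}e_k+\varepsilon^{k-1}w_k+\varepsilon^k\tilde e_k\},\qquad \mu=\sum_{k=1}^6\varepsilon^ku_k,\qquad V=I+\sum_{k=1}^6\varepsilon^kV_k. \tag{A.4}$$
Each term with index $k$ is homogeneous of degree $k$ in $\theta$. The coefficients of $e_k,\tilde e_k,V_k$ are bounded and nonrandom. We have $e_1=0$ and $w_1=\theta^\top W_N$. We take $e_2=-|\theta|^2/2$, moving the $O(\varepsilon^2)$ difference between $\operatorname{tr}A^2$ and $\operatorname{tr}A_{22}^2$ into $\tilde e_2$. In particular,
$$R_\theta=R-\varepsilon\,\theta^\top g+\varepsilon^2\{|u_1(\theta)+a(\theta)z|^2+z^\top S(\theta)z-2z^\top u_2(\theta)\}+\cdots, \tag{A.5}$$
where $u_1(\theta)=\sum\theta_jU_{N,j}$.

**Moments.** Let $w$ and $u$ collect the coefficients of the $w_k$ and $u_k$. The elements of $u$ are linear forms in $r$ with bounded variance. Those of $w$ are centred quadratic forms whose matrices have Frobenius norm $O(1)$ and operator norm $O(\varepsilon)$.

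The trace formulas for Gaussian cumulants show that a joint cumulant of $j\ge2$ elements of $w$ is $O(\varepsilon^{j-2})$. One of $j$ elements of $w$ and two of $u$ is $O(\varepsilon^j)$. All others vanish. Expanding moments in cumulants gives:

**(M)** A monomial in $(w,u)$ that is odd in $w$ has mean $O(\varepsilon)$. The mean of one that is even in $w$ changes by $O(\varepsilon^2)$ if $w$ and $u$ are replaced by independent Gaussian vectors with the same covariances.

Also $\operatorname{cov}W_N=I+O(\varepsilon^2)$. Under (C3), $(W_N,U_N)$ thus converges to an independent Gaussian pair $(W,U)$ with $\operatorname{cov}(U_j,U_k)=S_{jk}$.

**Change of base point.** For bounded $h$, the data can be whitened under $\Sigma_h$ by a block triangular matrix that preserves the two column spaces and is $I+O(\varepsilon)$ in operator norm. This changes each $A_j$ by $O(\varepsilon^2)$ in operator norm and by $O(\varepsilon)$ in Frobenius norm. Moving the base point to $\Sigma_{h_N}$ therefore preserves the limits $a_j,S_{jk},\nu_j$ and replaces $\mathcal C$ by $\mathcal C-h$. The new versions of $z,U_N,W_N$ are $z,U_N,W_N-h_N$, up to $O_L(\varepsilon)$.

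The next two lemmas condition on the residuals, as in Rothenberg (1984).

**Lemma 2.** *Let $k_0\le4$. Suppose that, off a negligible event, $\mathcal T=R+\sum_{k=1}^{k_0}\varepsilon^k\Xi_k+O(\varepsilon^{k_0+1/2})$. Here the $\Xi_k$ are polynomials in $z$ of bounded degree whose coefficients are $O_L(1)$ functions of $r$. Then*
$$\Pr(\mathcal T\le x)=1-\alpha+\sum_{k=1}^{k_0}\varepsilon^kE\Omega_k+O(\varepsilon^{k_0+1/2}).$$
*Each $\Omega_k$ is a fixed linear combination of products of the $\Xi_i$ and their $R$-derivatives, with indices summing to $k$, evaluated at $z=\sqrt x\,s$. In particular, $\Omega_1=-f\Xi_1$ and $\Omega_2=\frac12\partial_R(f\Xi_1^2)-f\Xi_2$.*

*Proof.* We may assume that $|z|$ and all coefficients are at most $\varepsilon^{-\eta}$. Then $\mathcal T$ and $R$ can be on different sides of $x$ only if $R\in[x/2,2x]$. Given $(s,r)$, the function $R+\sum\varepsilon^k\Xi_k$ is smooth on this interval, with derivative near one. Expand the point at which it equals $x$ in powers of $\varepsilon$, and substitute in the $\chi^2_p$ distribution function. For small $\eta$ the remainder is $O(\varepsilon^{k_0+1/2})$. The point is $x-\varepsilon\Xi_1+\varepsilon^2(\Xi_1\partial_R\Xi_1-\Xi_2)+\cdots$, which gives $\Omega_1$ and $\Omega_2$. Now average over $(s,r)$. ∎

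Let $\phi_0=1\{R>x\}$. Since $\mathcal P(\phi,\Sigma)=E\{\phi\Lambda(R)\}$ and $\Lambda$ is increasing,
$$\Delta(\phi,\Sigma)=\rho(\phi)+\frac{N\Lambda(x)}{\dot{\mathcal P}}\{\alpha-\alpha(\phi,\Sigma)\},\qquad \rho(\phi)=\frac N{\dot{\mathcal P}}E\{|\phi-\phi_0|\,|\Lambda(R)-\Lambda(x)|\}. \tag{A.6}$$
This use of the Neyman–Pearson identity follows Bickel et al. (1981). The Poisson mixture form of the noncentral density gives $f(x)\Lambda'(x)=\dot{\mathcal P}/(2x)$.

**Lemma 3.** *Assume (C3). Let $\mathcal T(z,r)$ be such that $\mathcal T-R$ and $\sup_{R\le2x}|\mathcal T-R|$ are $O_L(\varepsilon)$. Suppose that*
$$\sup_{R\le2x}|(R-\mathcal T)/\varepsilon-\Gamma(z,W_N,U_N)|\to0$$
*in probability, where $\Gamma$ is a polynomial in $(z,U)$ whose coefficients are almost everywhere continuous in $W$. Put $\phi=1\{\mathcal T>x\}$ and $D=\Gamma(\sqrt x\,s,W,U)$. Then $E|\phi-\phi_0|=O(\varepsilon)$ and $\rho(\phi)\to ED^2/(4x)$. For bounded continuous $F$,*
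$$\sqrt N\,E\{(\phi_0-\phi)F(z,W_N,U_N)\}\to f(x)E\{DF(\sqrt x\,s,W,U)\}.$$

*Proof.* The probability that $\phi\ne\phi_0$ and $R\notin[x/2,2x]$ is smaller than any power of $\varepsilon$, and $\Lambda(R)$ has all moments. On the remaining range substitute $R=x+\varepsilon y$. Given $(s,r)$, the difference $\phi_0-\phi$ vanishes unless $|y|\le M'$, where $M'=O_L(1)$ depends only on $r$. In an almost sure representation of the convergence, it tends to $1\{y>0\}-1\{y>D\}$ for almost every $y$. The bound $M'$ gives uniform integrability. Integration in $y$ yields the last claim and $\rho\to f(x)\Lambda'(x)ED^2/(2\dot{\mathcal P})$. ∎

In the limit, at $z=\sqrt x\,s$, write $g=xt+g^\circ$. Moments of the uniform distribution on the sphere give
$$Eg^\circ=0,\qquad E(h^\top g^\circ)^2=4xQ(h). \tag{A.7}$$

## Appendix B. The size of the span test

The null distribution does not depend on the nuisance fixed effects, and the bound is trivial for bounded $N$.

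By (A.3) and (C2), off a negligible event both maximizers over $\mathcal D$ are interior points of the ball $|\theta|\le\varepsilon^{-\eta}$. There we may use (A.4), and both truncated criteria have Hessian near $-I$. At $\varepsilon=0$ both equal $\theta^\top W_N-|\theta|^2/2$, up to a constant. Their stationary equations can therefore be solved recursively in powers of $\varepsilon$, with coefficients polynomial in $(z,w,u)$. Strong concavity bounds the error of a truncated solution by a multiple of the gradient there.

The function $\theta\mapsto C(\Sigma_\theta)$ is analytic and $O(\varepsilon^2)$ on the complex ball $|\theta|\le c/\varepsilon$. To see this, write (2) in a fixed basis of $\mathcal L$. It involves the inverse of a Gram matrix close to $I$, and traces of products containing a factor of rank at most $n$. By Cauchy's estimates, its Taylor term of degree $k$ has coefficients $O(\varepsilon^{k+2})$. Consequently, off a negligible event,
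$$\frac{LR_{\mathcal D}}{1+\widehat C/p}=R+\sum_{k=1}^4\varepsilon^k\Xi_k(z,w,u)+O(\varepsilon^{9/2}),$$
where the $\Xi_k$ are polynomials with bounded coefficients.

The series (A.4) and the series for $C$ are invariant under the formal substitution $(\varepsilon,\theta,w)\mapsto(-\varepsilon,-\theta,-w)$. Hence $\Xi_k$, and with it $\Omega_k$, has parity $(-1)^k$ in $w$. By (M), $E\Omega_3=O(\varepsilon)$. Also $\Xi_1=-W_N^\top g$, whose average over $s$ is $-R\,t^\top W_N$, so $E\Omega_1=0$. By Lemma 2, it remains to show that $E\Omega_2=O(\varepsilon^2)$. By (M) we may compute it with independent Gaussian $w$ and $u$, and we omit $O(\varepsilon^2)$ terms.

We have $\widehat\theta=W_N+\varepsilon\theta^{(1)}+\cdots$, where $\theta^{(1)}=\nabla(e_3+w_2+\tilde e_1)(W_N)$ and
$$\varepsilon e_3=\tfrac13\operatorname{tr}A_{22}^3,\qquad \varepsilon w_2=-\tfrac12(r^\top A_{22}^2r-\operatorname{tr}A_{22}^2),\qquad \tilde e_1=-\tfrac12\nu^\top\theta .$$
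The first two terms contribute $\pm\varepsilon^{-1}\sum_k\operatorname{tr}(A_{j,22}A_{k,22}^2)$ to $E\theta^{(1)}_j$, and these cancel. Thus
$$E\theta^{(1)}=-\nu/2. \tag{B.1}$$
Completing the square gives $LR_{\mathcal D}=R_{\widehat\theta}-\frac14\varepsilon^2|g|^2+\cdots$. By (A.5),
$$\Xi_2=-g^\top\theta^{(1)}+|u_1(W_N)+a(W_N)z|^2+z^\top S(W_N)z-2z^\top u_2(W_N)-\tfrac14|g|^2-NC R/p .$$

Put $\lambda_0=\sum\operatorname{tr}S_{jj}$, $\lambda_1=\sum(\operatorname{tr}a_j)^2$, $\lambda_2=\sum\operatorname{tr}(a_j^2)$ and $\lambda=(\lambda_1+2\lambda_2)/\{p(p+2)\}$. Then
$$E(\Xi_1^2\mid R)=E(|g|^2\mid R)=\lambda R^2+4\lambda_0R/p,$$
$$E(\Xi_2\mid R)=\frac Rp\Big(\tfrac12\sum\nu_j\operatorname{tr}a_j+\lambda_2-NC\Big)+\lambda_0-\tfrac14\lambda R^2 .$$
Since $(Rf)'=\frac12(p-R)f$ and $(R^2f)'=\frac12\{(p+2)R-R^2\}f$, the constant and quadratic terms cancel in $E\Omega_2$. What remains is
$$E\Omega_2=-\frac{xf(x)}p\Big(\lambda_0+\tfrac12\sum\nu_j\operatorname{tr}a_j-\tfrac14\lambda_1+\tfrac12\lambda_2-NC\Big).$$
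This is zero by (2), because $\nu_j=\sqrt N\operatorname{tr}A_{j,00}+\operatorname{tr}a_j$. All constants depend only on $n,m,\kappa,\alpha$. This proves the first part of Theorem 2. ∎

## Appendix C. Size and power of the particular tests

**Proof of Theorem 1.** Uniformly over bounded $\theta$ and $z$, the full, null and REML criteria equal $\theta^\top W_N-|\theta|^2/2+o_P(1)$, up to terms free of $\theta$. The REML criterion omits the last term of (A.1), so Lemma 1 applies to it too. The maximizers over $\mathcal C_N$ are tight by (A.3). Since $\mathcal C_N\to\mathcal C$ and $\Pi W$ is almost surely unique, they equal $\Pi W_N+o_P(1)$, uniformly over bounded $z$.

Move the base point to $\Sigma_{h_N}$. By Lemma 1, (A.3) and (A.5), Lemma 3 applies to the statistic minus $\varepsilon x\gamma_N$, with
$$D=(\Pi W-h)^\top g+x\gamma(\Pi W).$$
By (A.7), $E_hD=xB(h)$. Taking $F=1$ gives the size, and (A.6) gives the deficiency.

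Now let $\mathcal C$ be a convex cone with nonempty interior, and suppose that $B=0$ on $\mathcal C$. Completeness of the normal family gives $t^\top(y-\Pi y)=\gamma(\Pi y)$ for almost every $y\in\mathbb R^m$. The map $y\mapsto2y-\Pi y$ is bi-Lipschitz, preserves $\Pi y$ and doubles $y-\Pi y$. Hence $t^\top(y-\Pi y)=0$ almost everywhere, and by continuity everywhere. So $t$ is orthogonal to the polar cone, which means that $t\in\mathcal C\cap(-\mathcal C)$. ∎

*The bootstrap.* Let $x_N(\Sigma)$ be the exact upper $\alpha$ null quantile of the statistic. Theorem 1 with constant $\gamma$ shows that
$$\sqrt N\{x_N(\Sigma_{h_N})/x-1\}\to t^\top(h-E_h\Pi W).$$
This limit is continuous in $h$. It is at most $|t|\sqrt m$ in absolute value, because $|W-\Pi W|\le|W-h|$. Applying the same argument along subsequences of arbitrary base points bounds the left side uniformly on $\mathcal M$. Evaluating $x_N$ at the full or null fit is therefore a regular calibration.

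**Proof of the second part of Theorem 2.** The same argument, with $\mathcal D$ in place of $\mathcal M$ and $\widehat C=O(\varepsilon^2)$, gives $D=(W-h)^\top g$. By Lemma 3 and (A.7), $\rho\to\Delta^*$. The size term in (A.6) vanishes by Appendix B. ∎

**Proof of Theorem 4.** Let $\widehat\theta$ be the fit over $\mathcal D$ and let $\bar\theta=\hat h(\widehat\theta)$. Set $\bar\theta=0$ on the negligible event that it lies outside $\Theta$. Define
$$\mathcal T=R_{\bar\theta}\,\{|V(\bar\theta)|/|V(\widehat\theta)|\}^{1/p}.$$
The Wald statistic and the determinant ratio depend only on the two fitted matrices, so we may expand them about $\Sigma_{h_N}$. Let $\zeta$ and $\bar\zeta$ be the coordinates of those matrices at this base point. They converge jointly to $W-h$ and $\hat h(W)-h$. Lemma 2 applies with $k_0=2$ and
$$\Xi_1=-\bar\zeta^\top g+R\,t^\top(\bar\zeta-\zeta),$$
while $\Xi_2$ is a quadratic form in $(\zeta,\bar\zeta)$.

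The average of $\Xi_1$ over $s$ is $-R\,t^\top\zeta$, and $E\zeta=-\varepsilon\nu/2+o(\varepsilon)$ by (B.1). The term of $\Xi_2$ containing $u_2$ averages to zero over $s$. Since $U$ is independent of $W$, it follows that
$$N\{\Pr(\mathcal T>x)-\alpha\}\to k_1+E_h\Phi\{W-h,\ \hat h(W)-W\},$$
for a constant $k_1$ and a quadratic form $\Phi$ that do not depend on $h$.

Put $e(W)=\hat h(W)-W$. Stein's identity gives $E_h\{(W-h)_je_k\}=E_h\partial_je_k$. The limit is therefore $E_h\omega(W)$ for an almost everywhere continuous function $\omega$, of at most quadratic growth, that does not depend on $h$.

Reject when $\mathcal T>x+\varepsilon^2\omega(\widehat\theta)/f(x)$. By Lemma 2 the size is $\alpha+o(N^{-1})$. Lemma 3 applies with
$$D=x\,t^\top(W-h)+\{\hat h(W)-h\}^\top g^\circ,$$
and (A.6) and (A.7) give the deficiency. ∎

## Appendix D. The lower bound

**Proof of Theorem 3.** Write $\phi=\phi_N$, and let $E_{N,h}$ denote null expectation under $\Sigma_{h_N}$, with $E$ referring to the base point. By (A.6) and the level condition, $\rho(\phi)$ is bounded.

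*Step 1: the limit of the rejection boundary.* Since $|\Lambda(R)-\Lambda(x)|\ge c\min(1,|R-x|)$,
$$E\{|\phi-\phi_0|\min(1,|R-x|)\}=O(\varepsilon^2),\qquad E|\phi-\phi_0|=O(\varepsilon). \tag{D.1}$$
The second bound follows from the first by splitting at $|R-x|=\varepsilon$. Define
$$D_N=\sqrt N\,E(\phi_0-\phi\mid s,r)/f(x).$$
The difference $\phi_0-\phi$ lies in $[0,1]$ for $R>x$ and in $[-1,0]$ for $R<x$. For a given value of $D_N$, the conditional contribution to $\rho$ is thus smallest when $|\phi_0-\phi|$ is the indicator of an interval with endpoint $x$. That contribution is always at least $cD_N^2$. It is at least $\{1-o(1)\}D_N^2/(4x)$, uniformly on $|D_N|\le N^{1/4}$.

In particular $ED_N^2$ is bounded. A diagonal argument and the Riesz theorem give a subsequence and a square integrable $D(s,W,U)$ such that $E(D_NF)\to E_0(DF)$ for all compactly supported continuous functions $F$ of $(s,W_N,U_N)$. By (D.1), for smooth compactly supported $F$,
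$$\sqrt N\,E\{(\phi_0-\phi)F(z,W_N,U_N)\}\to f(x)E_0\{DF(\sqrt x\,s,W,U)\}. \tag{D.2}$$
The variable $D_N'=D_N1\{|D_N|\le N^{1/4}\}$ differs from $D_N$ by $o(1)$ in $L^1$. Using $D_N'^2\ge2D_N'F-F^2$ and taking the supremum over $F$, we obtain
$$\liminf\rho(\phi)\ge E_0D^2/(4x). \tag{D.3}$$

*Step 2: the size.* The likelihood ratio $L_N$ of $\Sigma_{h_N}$ to $\Sigma$ satisfies
$$\|L_N-\exp(h_N^\top W_N-|h_N|^2/2)\|_{L^2}=O(\varepsilon). \tag{D.4}$$
Indeed, the logarithms differ by $O_L(\varepsilon)$, and by (C1) each fixed moment of both variables is eventually bounded. By (D.1) and the Cauchy–Schwarz inequality, using (D.4) in $\sqrt NE\{(\phi_0-\phi)L_N\}$ causes an error $O(\varepsilon^{1/2})$. The exponential is a uniformly square integrable function of $r$, so
$$\sqrt NE_{N,h}(\phi_0-\phi)\to f(x)E_hD.$$
Lemma 3 at the base point $\Sigma_{h_N}$ gives $\sqrt N(\alpha-E_{N,h}\phi_0)\to-xf(x)t^\top h$. With $v(W)=E_0(D\mid W)/x$, we conclude that
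$$\sqrt N\{\alpha-\alpha(\phi,\Sigma_{h_N})\}\to xf(x)(E_hv-t^\top h).$$
The level condition and (A.6) now give (3). At $h=0$ they give $E_0v=0$.

*Step 3: the loss at $h$.* Suppose that the left side of (4) is finite, and pass to a subsequence attaining it. Let $\phi_h=1\{R_{h_N}>x\}$. Step 1 at the base point $\Sigma_{h_N}$ gives a function $D^h$ such that the left side of (4) is at least $E_h(D^h)^2/(4x)$ and
$$\sqrt NE_{N,h}\{(\phi_h-\phi)F(z,W_N,U_N)\}\to f(x)E_h(D^hF).$$
The $O_L(\varepsilon)$ changes in the arguments of $F$ are harmless, again by (D.1) and Cauchy–Schwarz.

We can also evaluate this limit at the original base point. Insert $L_N$, use (D.4), and write $\phi_h-\phi=(\phi_0-\phi)-(\phi_0-\phi_h)$. Apply (D.2) to the first part and Lemma 3, with $\Gamma=h^\top g$, to the second. The limit is $f(x)E_h\{(D-h^\top g)F\}$. Hence $D^h=D-h^\top g$.

For fixed $W$, project $D$ in $L^2(s,U)$ on the span of $1,g_1^\circ,\dots,g_m^\circ$. The projection is $xv(W)+\hat h(W)^\top g^\circ$ for a measurable $\hat h$ that does not depend on $h$. By (A.7),
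$$E_h(D-h^\top g)^2\ge x^2E_h(v-t^\top h)^2+4xE_hQ(\hat h-h),$$
which proves (4). ∎

**Proof of the Corollary.** (a) Suppose that the claim fails. By a diagonal argument there are $\Delta'<\Delta^*$ and a subsequence along which the deficiency is eventually at most $\Delta'$ on every bounded subset of $\mathcal C_N$. Apply Theorem 3. By (3), $v$ is unbiased on $\mathcal C$, so $v=t^\top W$ by completeness. Then (4) gives $\sup_{\mathcal C}E_hQ(\hat h-h)<\operatorname{tr}Q$. But $\mathcal C$ contains arbitrarily large balls, and the minimax risk for a normal mean over such balls tends to $\operatorname{tr}Q$. This is a contradiction.

(b) We may assume that the lower limit is finite, and pass to a subsequence attaining it. By (3), $E_{bh}v=b\,t^\top h$ for all $h\in\mathcal C$ and $b\ge0$. Differentiating at $b=0$ gives $h^\top E_0(vW)=t^\top h$. This holds on $\mathcal C$, and hence on its span. Bessel's inequality gives $E_0v^2\ge|E_0(vW)|^2\ge|t_{\mathcal C}|^2$, and (4) at $h=0$ completes the proof. ∎
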